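# Fundamental Limits of Non-Adaptive Group Testing on Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study non-adaptive group testing when infections form about $K$ local bursts on a bounded-degree network of $n$ items. The path gives the Markovian model of Ravi and Shomorony, where correlation divides the number of tests by the mean burst size $m$. We determine exactly which networks allow this full saving. The entropy bound is achievable for every burst law if and only if the network has an approximate Gray code and can be cut cheaply into pieces of size $O(n/K)$. On all other networks, every subcritical SIR epidemic needs a constant factor more tests, and other burst laws make this factor arbitrarily large. For SIR epidemics on random regular networks we find the exact minimal testing rate. There, correlation saves only a factor of order $\log m$.

## I. Introduction

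Consider a population on a contact network, where a few seeds each start a local burst of infections. We wish to find the infected items with one round of pooled tests.

For $k$ independent infections among $n$ items, the number of tests needed is known. About $k\log(n/k)$ tests, the entropy of the infected set, are necessary and sufficient to recover it with $o(k)$ mistakes. When infections are very sparse, the same number gives exact recovery [2]–[4].

Correlation lowers the entropy. If the infections form $K=k/m$ bursts of mean size $m$, the entropy is about $K\log(n/K)$. Ravi and Shomorony [1] showed that non-adaptive tests can exploit this when the items lie on a line and $K=\Theta(\log n)$. They pool long blocks of consecutive items and come within a factor $1/\ln 2$ of the entropy. They leave open what happens for graphical models and for polynomially many infections.

On a general network there is a new obstacle. A large burst meets more tests than a small one, and the tests that it makes positive say nothing about the other bursts. Blocks on a line avoid this masking, because most bursts fit inside one block whatever their length.

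We show that masking can be avoided only when the network has a particular geometry. Its vertices must admit distinct $\lceil\log n\rceil$-bit labels such that typical neighbors agree in almost all bits. It must also break cheaply into pieces that hold boundedly many bursts on average. The contributions are as follows:

- We prove that these two conditions are necessary, by extracting the labeling and the partition from an arbitrary test design that meets the entropy bound.
- We prove that they are sufficient, using a polynomial-time decoder. On the line, our results remove the factor $1/\ln 2$ of [1].
- We find the exact minimal testing rate for SIR epidemics on random regular networks. Near the epidemic threshold it exceeds the entropy bound by a factor of order $m/\log m$.

The results hold for recovery with $o(k)$ mistakes whenever $K\to\infty$ and $K\le n^\theta$ with $\theta<1$. The same rates hold for exact recovery when $K=n^{o(1)}$, which includes the regime of [1].

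**Related Work:** Community structure is exploited in [5], [6]. Lau, Scarlett and Sun [7] study approximate recovery for uniform priors on families of $k$-sets, and decoders for Ising priors. Nikpey et al. [8] give upper and lower bounds for percolation on particular graph families. Li, Chai and Zhang [9] study clustered infections on a contact graph, proving a counting lower bound and an $O(k\log(n/k))$ upper bound. For general priors with a concentrated number $k$ of infections, Nikpey, Sarkar and Saeedi Bidokhti [10] show that $O(\text{entropy}+k)$ adaptive tests suffice on average, and that adaptivity can matter. These works do not characterize when non-adaptive tests reach the entropy.

Gray codes were used for a single run of consecutive positives by Colbourn [11]. Our proofs borrow code concatenation [12], bit sampling [13], random parities [14], min-hashing [15] and the information-density method of [3].

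## II. Problem Setting

Let $G=(V,E)$ be a sequence of graphs with $n\to\infty$ vertices and maximum degree at most a constant $d$. Write $\mathcal N_r(A)$ for the set of vertices within distance $r$ of $A$. Let $K\to\infty$, with $K\le n^\theta$ for a fixed $\theta<1$, and put
$$\Lambda=K\log(n/K).$$

A *burst law* assigns to each vertex $x$ a random connected set $B_x\ni x$, with $\sup_{n,x}\mathbb E|B_x|^2<\infty$. Each vertex receives an independent $\mathrm{Poisson}(K/n)$ number of seeds, and each seed at $x$ infects an independent copy of $B_x$. Let $\Pi$ be the resulting Poisson process of (seed, burst) pairs. The infected set $U$ is the union of the bursts, and $m=\frac1n\sum_x\mathbb E|B_x|$.

A burst law is *full* if $\inf_{n,x}\Pr(B_x=\mathcal N_r(x))>0$ for every $r\ge0$. Two laws are of particular interest.

- *SIR law.* Each edge transmits independently with a fixed probability $0<p<1/(d-1)$, and $B_x$ is the set reached from $x$. This law is full.
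- *Markov law.* The graph is a path, and $B_x$ is an interval starting at $x$ with geometric length of mean $1/\beta$.

For both laws, two bursts touch with probability $O(K^2/n)$. So for $K=o(\sqrt n)$ they are within $o(1)$ in total variation of a single epidemic with random seeds and of the Markov chain of [1] (with $K=n\alpha_n$), respectively.

A design is a list of tests $A_1,\dots,A_T\subseteq V$. The decoder sees $Y=\{t:A_t\cap U\neq\emptyset\}$ and outputs an estimate $\hat U$.

**Definition 1.** A rate $\tau$ is *achievable* if there are designs and decoders with $\limsup T/\Lambda\le\tau$ and $|\hat U\triangle U|/K\to0$ in probability. The minimal rate $\tau^*$ is the infimum of the achievable rates.

In this normalization the entropy bound is $1$, while $mK$ independent infections require rate $m$. A diagonal argument shows that $\tau^*$ is itself achievable. Call a sequence of designs *informative* if $H(Y)\ge\Lambda-o(\Lambda)$. The following lemma is proved in Appendix A.

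**Lemma 1.**

(a) $H(U)=\Lambda+O(K)$. Any random sub-multiset of $\Pi$ with expected size at most $sK$ has entropy at most $sK\log(n/K)+O(K)=s\Lambda+O(K)$.

(b) A rate $\tau$ is achievable if and only if there are informative designs with $\limsup T/\Lambda\le\tau$. In particular, $\tau^*\ge1$.

(c) If $K=n^{o(1)}$, every achievable rate is also achievable with $\Pr(\hat U\ne U)\to0$.

**Notation:** Logarithms and entropies are in base 2, $h$ is the binary entropy, and $d_H$ is Hamming distance. We put $N=\lceil\log n\rceil$ and $\kappa=\lceil2mK\rceil$. By Chebyshev's inequality, $|U|\le\kappa$ with high probability (w.h.p.).

Geometric variables maximize entropy for a given mean. Hence a random multiset of a $b$-element set, with expected size at most $\mu$, has entropy at most
$$\Phi(\mu,b):=\mu\log\big(e(1+b/\mu)\big).\tag{1}$$
The function $\Phi$ is increasing, concave and homogeneous. So (1) also bounds conditional entropy when the conditioning determines a ground set of expected size at most $b$. Note that $\Phi(o(\Lambda),O(\Lambda))=o(\Lambda)$.

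## III. Main Results

Define
$$\gamma(G)=\min_{\varphi}\frac1{nN}\sum_{xy\in E}d_H(\varphi(x),\varphi(y)),$$
where $\varphi$ ranges over injections $V\to\{0,1\}^N$. Let $\mathrm{cut}(G,b)$ be $1/n$ times the least number of edges whose deletion leaves only components with at most $b$ vertices.

**Definition 2.** The network is *Gray* (for the given $K$) if
$$\gamma(G)\to0\qquad\text{and}\qquad\lim_{M\to\infty}\limsup_{n\to\infty}\mathrm{cut}(G,Mn/K)=0.$$

**Theorem 1 (Converse).** *Suppose the network is not Gray. Then:*

*(a) $\tau^*>1$ for every full burst law.*

*(b) For every $\tau_0$, some burst law with bounded burst sizes has $\tau^*\ge\tau_0$.*

**Theorem 2 (Achievability).** *Suppose the network is Gray. Then $\tau^*=1$ for every burst law. Given the labeling and partitions of Definition 2, rate $1$ is achieved in the sense of Definition 1 by a polynomial-time decoder.*

Thus, if the entropy bound is achievable for one SIR epidemic, it is achievable for all burst laws. Otherwise no constant multiple of it suffices for all burst laws, in contrast with adaptive testing [10]. We give three examples.

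*Planar networks and grids.* Suppose that for every $\varepsilon>0$, deleting $\varepsilon n$ edges leaves components of bounded size. This holds for grids and for bounded-degree planar graphs [16]. List the vertices component by component and label them with the reflected Gray code. This gives $\gamma\le\varepsilon+o(1)$, so the network is Gray. In particular, by Lemma 1(c), the minimal exact-recovery rate in the model and normalization of [1] equals $\beta$.

*Expanders.* These violate the cut condition, so Theorem 1 applies.

*Locally tree-like Gray networks.* Any network with $\gamma\log K\to0$ is Gray. Indeed, partitioning by the $\lceil\log K\rceil$ coordinates that change least often along edges cuts $o(n)$ edges and leaves parts of size at most $2n/K$.

Now take $d$-regular graphs $G_0$ of growing girth and form a cover of the kind used in [17]. Its vertices are the pairs $(a,z)\in V(G_0)\times\{0,1\}^{E(G_0)}$, and moving along an edge of $G_0$ flips the corresponding bit of $z$. The cover is $d$-regular with growing girth, and the natural labeling gives $\gamma=O(\log\log n/\log n)$. It is therefore Gray for polylogarithmic $K$.

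Our last theorem quantifies the loss on random networks. For $d\ge3$, call a sequence of $d$-regular graphs *lossless* if both of the following hold.

- For every $\eta>0$ there is $\delta>0$ such that, for large $n$, every set $W$ of at most $\delta n$ vertices spans at most $(1+\eta)|W|$ edges.
- The number of cycles of each fixed length is at most $n^{o(1)}$.

Uniformly random $d$-regular graphs have these properties w.h.p. [18, Sec. 4.6], [19].

Let $L$ be the size of an SIR burst on the infinite $d$-regular tree. Let $\partial(\ell)=(d-2)\ell+2$, the number of edges leaving a subtree with $\ell$ vertices. Define
$$P_\ell=\Pr(L\le\ell),\qquad\Gamma_\ell=\frac{\mathbb E[\partial(L)\mathbf 1\{L\le\ell\}]}{\mathbb E\,\partial(L)},\qquad\psi(\lambda,z)=e^{-(\lambda-z)}h(e^{-z}).$$

**Theorem 3 (Random regular networks).** *For the SIR law on a lossless network,*
$$\tau^*=\inf_{0<\lambda\le1}\ \sup_{\ell\ge1}\ \frac{P_\ell}{\psi(\lambda,\lambda\Gamma_\ell)}.\tag{2}$$
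*As $p\uparrow1/(d-1)$, the limiting mean burst size $m=\mathbb EL=\frac{1+p}{1-(d-1)p}$ diverges, and*
$$\tau^*\sim e\Big(1-\frac2d\Big)\frac{m}{\log m}.\tag{3}$$

Random regular graphs and the covers above have the same local structure and the same limiting burst sizes. Yet correlation saves a factor $m$ on the covers and only $\Theta(\log m)$ on the random graphs. So local statistics of the epidemic do not determine the number of tests.

## IV. Proof of Theorem 2

### A. Testing and Decoding Scheme

Fix $0<\varepsilon<1/4$. We choose large constants $M$, $K_0$ and $w$, in this order, with $K_0\ge\max(M/\varepsilon,\varepsilon^{-6})$. Constants in $O(\cdot)$ depend only on $d$, $\theta$ and the burst law. Let $\varphi$ attain $\gamma=\gamma(G)$, and put
$$K_1=\lceil(1+2\varepsilon)K_0\rceil,\qquad u=\lfloor\min(\gamma^{-1/2},\log n)\rfloor,\qquad J=\Big\lceil\frac{\log(n/K)}{(1-2\varepsilon)w}\Big\rceil.$$
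Then $u\to\infty$ and $u\gamma\to0$.

Take a partition attaining $\mathrm{cut}(G,Mn/K)$. Merge its parts greedily into *groups* of at most $K_0n/K$ vertices. There are at most $K/((1-\varepsilon)K_0)+1$ groups.

The design has $J$ independent rounds, all fixed in advance. In each round, sample $u$ coordinates independently and uniformly. The *pattern* of $x$ is the restriction of $\varphi(x)$ to these coordinates. Give each pattern an independent uniform symbol from $\{1,\dots,2^w\}$. The symbols split each group into $2^w$ *cells*, some possibly empty. For each group, run
$$t_0=\lceil K_1(w+\log(2K_1/\varepsilon^2))\rceil$$
tests, each containing each cell of that group independently with probability $1-2^{-1/K_1}$.

We also run $\lceil\varepsilon\kappa\ln n\rceil$ *screening tests*, each containing each vertex independently with probability $1/(2\kappa)$. For large $w$, the total number of tests is at most $(1+O(\varepsilon))\Lambda$.

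The decoder has three steps.

1. For each round, group and $a\le K_1$: if exactly one set of $a$ cells explains the $t_0$ outcomes, *report* those cells. At most $K_1^2$ cells are reported per group and round.
2. Call $x$ a *candidate* if its cell is reported in at least $(1-\varepsilon)J$ rounds. Discard every group with more than $n^{\varepsilon/8}$ candidates.
3. Output the remaining candidates that lie in no negative screening test.

### B. Error Analysis

*Decoding the cells.* Suppose a group has $a\le K_1$ infected cells in some round. Another set of $a$ cells, of which $j\ge1$ are uninfected, gives the same outcome on one test with probability
$$1-2\cdot2^{-a/K_1}(1-2^{-j/K_1})\le2^{-j/K_1}.$$
There are at most $(K_12^w)^j$ such sets. So the infected cells are all reported, except with probability at most $\sum_{j\ge1}(\varepsilon^2/2)^j\le\varepsilon^2$.

*False negatives.* Fix a round. The expected number of edges between different cells is at most $\eta n$, where $\eta=\mathrm{cut}(G,Mn/K)+u\gamma$. Call a burst *broken* if it meets two cells. A broken burst of size at most $\ell$ has its seed within distance $\ell$ of such an edge. Thus the expected total size of the broken bursts is
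$$O\big(\eta\,\ell(d+1)^\ell+1/\ell\big)K.$$
Choosing $\ell$ and then $M$ large makes this at most $\varepsilon^5K$ for large $n$.

For a group $g$, let $X_g$ count its seeds and let $L_g$ be the total size of their bursts. Let $Z_g$ count its vertices that lie in broken bursts. The group has at most $X_g+Z_g$ infected cells and at most $L_g+Z_g$ infected vertices.

If it has more than $K_1$ infected cells, then $X_g>(1+\varepsilon)K_0$ or $Z_g>\varepsilon K_0$. By the inequalities of Chebyshev and Markov, the expected number of such groups is $O(\varepsilon^4K/K_0)$. Since $\sum_g\mathbb EL_g^2=O(KK_0)$, Cauchy–Schwarz gives, for any random collection $\mathcal C$ of groups,
$$\mathbb E|\mathcal C|=O(\varepsilon^4K/K_0)\ \Longrightarrow\ \mathbb E\sum_{g\in\mathcal C}|U\cap g|=O(\varepsilon^2K).\tag{4}$$
So in each round, on average $O(\varepsilon^2K)$ infected vertices lie in unreported cells. A non-candidate is unreported in more than $\varepsilon J$ rounds. Hence on average $O(\varepsilon K)$ infected vertices are not candidates.

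*Discarded groups.* On average, at most $mK/u=o(K)$ groups have more than $u$ infected vertices. Condition on $U$ and consider any other group. At most $u2^{Nh(1/\sqrt u)}=n^{o(1)}$ of its vertices have a label within distance $N/\sqrt u$ of the label of an infected vertex in the group.

Let $y$ be any other vertex of the group. In a given round, $y$ shares its pattern with an infected vertex of the group with probability at most $ue^{-\sqrt u}=o(1)$. If it does not, its symbol is uniform and independent of the reported symbols. The rounds are independent given $U$, so for large $w$,
$$\Pr(y\text{ is a candidate})\le2^J\big(2K_1^22^{-w}\big)^{(1-\varepsilon)J}\le2^{-(1-2\varepsilon)wJ}\le K/n.$$
The group therefore has at most $n^{o(1)}$ candidates on average, and is discarded with probability $o(1)$. By (4), discarding loses $O(\varepsilon^2K)$ infected vertices on average.

*False positives.* At most $Kn^{\varepsilon/8}$ candidates reach Step 3. If $|U|\le\kappa$, an uninfected candidate survives screening with probability at most $(1-\frac1{4\kappa})^{\varepsilon\kappa\ln n}\le n^{-\varepsilon/4}$. So there are $o(K)$ false positives w.h.p.

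Altogether, $\Pr(|\hat U\triangle U|>\sqrt\varepsilon K)=O(\sqrt\varepsilon)+o(1)$, and some fixed design does at least as well. Letting $\varepsilon\to0$ slowly gives rate $1$ and keeps the search in Step 1 polynomial. The matching lower bound is in Lemma 1(b). ∎

## V. Proof of Theorem 1

### A. From Tests to Geometry

We will assign to each vertex $x$ a set $F(x)\subseteq\{1,\dots,T\}$, namely the tests that meet a suitable ball around $x$. For a scale $\rho\to\infty$, write
$$\sigma(x,y)=|F(x)\triangle F(y)|,\qquad D(x)=|\{y:\sigma(x,y)\le\rho\}|.$$
Call $F$ *smooth* if $\sum_{xy\in E}\sigma(x,y)=o(n\rho)$. Call it *spread* if $\sum_x\log D(x)=o(n\log n)$. For a multiset $\xi$ of vertices, put $F(\xi)=\bigcup_{x\in\xi}F(x)$. The next two lemmas are proved in Appendices B and C.

**Lemma 2.** If $F$ is not spread, there are $c>0$ and a subsequence along which the following holds for all $s\in[1/\log n,1]$. If $\xi$ has a $\mathrm{Poisson}(sK/n)$ number of points at each vertex, then
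$$H(F(\xi))\le(1-c)s\Lambda+\Phi(sK\rho,T).$$

**Lemma 3.** Suppose $F$ is smooth and spread, and each $t$ lies in $F(x)$ for at most $b$ vertices $x$. Then $\gamma(G)\to0$ and $\mathrm{cut}(G,b)\to0$.

Since the network is not Gray, we may pass to a subsequence on which $\gamma(G)+\mathrm{cut}(G,M_nn/K)$ is bounded away from zero for some $M_n\to\infty$. To reach a contradiction, it suffices to construct a smooth, spread $F$ with $b\le M_nn/K$ on a further subsequence.

For a design $A_1,\dots,A_T$, define
$$F_r(x)=\{t:x\in\mathcal N_r(A_t)\},\qquad\omega_t(r)=\frac Kn|\mathcal N_r(A_t)|,\qquad a_r=\frac1\Lambda\sum_t\omega_t(r).$$
The average size of $F_r(x)$ is $a_r\log(n/K)$. For neighbors $x,y$ we have $F_r(y)\subseteq F_{r+1}(x)$, so
$$\sum_{xy\in E}|F_r(x)\triangle F_r(y)|\le d\,(a_{r+1}-a_r)\,n\log(n/K).\tag{5}$$

Suppose $\Pr(B_x=\mathcal N_r(x))\ge s$ for all $x$. Split $\Pi$ into independent Poisson processes $\Pi'$ and $\Pi''$, where $\Pi'$ has mean $sK/n$ at each pair $(x,\mathcal N_r(x))$. If $\xi$ denotes the seeds of $\Pi'$, the tests hit by $\Pi'$ are $F_r(\xi)$. For informative designs, Lemma 1(a) gives
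$$H(Y\mid\Pi')\ge H(Y)-H(\Pi')\ge(1-s-o(1))\Lambda,\tag{6}$$
$$H(F_r(\xi))\ge H(Y)-H(\Pi'')\ge(s-o(1))\Lambda.\tag{7}$$
Inequality (6) limits the masking caused by large bursts, and will give smoothness. Inequality (7) says that large bursts must themselves be located, and will give spread.

### B. Part (a)

Suppose $\tau^*=1$ for a full law. Take informative designs with $T=(1+o(1))\Lambda$.

*Step 1: Large balls meet few tests.* Fix $r\ge1$ and a small constant $s\le1/r$. With probability $1-e^{-s\omega_t(r)}$, the process $\Pi'$ hits test $t$ and so determines its outcome. Hence $H(Y\mid\Pi')\le\sum_te^{-s\omega_t(r)}$, and (6) gives
$$\sum_t\big(1-e^{-s\omega_t(r)}\big)\le(s+o(1))\Lambda.$$
Since $1-e^{-z}\ge\frac12\min(z,1)$, we get $\sum_t\min(\omega_t(r),r)\le3\Lambda$ for large $n$.

This remains true for some $r=R\to\infty$ growing slowly, with $R\le M_n$. Delete the tests with $\omega_t(R)>R$. There are at most $3\Lambda/R$ of them, so the design stays informative. It now satisfies
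$$a_0\le a_1\le\dots\le a_R\le3,\qquad|\mathcal N_R(A_t)|\le M_nn/K.$$

*Step 2: A smooth map.* Pass to a subsequence on which $a_r\to\bar a_r$ for every fixed $r$, and let $\bar a=\lim_r\bar a_r$. Choose $v\to\infty$, with $v<R$, so slowly that both $a_v$ and $a_{v+1}$ tend to $\bar a$. By (5), $F=F_v$ is smooth at some scale $\rho\to\infty$ with $\rho=o(\log n)$.

*Step 3: The map is spread.* Suppose not, and take $c$ and the subsequence from Lemma 2. Fix $r$ and a constant $s>0$ for which (7) holds. We have $F_r(\xi)\subseteq F(\xi)$, and
$$\mathbb E|F(\xi)|\le3s\Lambda,\qquad\mathbb E|F(\xi)\setminus F_r(\xi)|\le(\bar a-\bar a_r+o(1))s\Lambda.$$
Describe $F_r(\xi)$ by giving $F(\xi)$ and then the elements to remove. By Lemma 2 and (1),
$$H(F_r(\xi))\le(1-c)s\Lambda+s\Lambda\,\Phi(\bar a-\bar a_r,3)+o(\Lambda).$$
Comparison with (7) gives $c\le\Phi(\bar a-\bar a_r,3)$, which fails for large $r$. So $F$ is spread, and Lemma 3 gives the contradiction.

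### C. Part (b)

Suppose $\tau^*<\tau_0$ for all laws with bounded burst sizes. For an integer $R\ge1$, let $B_x$ be a ball around $x$. Its radius is $R$ with probability $1/2$, and is each of $0,\dots,R-1$ with probability $s=1/(2R)$. For each fixed $R$ there are informative designs with $T\le\tau_0\Lambda$.

Let $R\to\infty$, with $R\le\min(M_n,\frac12\log n)$, so slowly that the errors in the bounds on $H(Y)$ and $H(\Pi'')$ in (7) are $o(s\Lambda)$ for all $r<R$.

A test with $\omega_t(R)>R^{1/4}$ is negative with probability at most $\exp(-R^{1/4}/2)$. Deleting all such tests therefore lowers $H(Y)$ by $o(s\Lambda)$. Afterwards $a_R\le\tau_0R^{1/4}$, so some $v<R$ has $a_{v+1}-a_v\le\tau_0R^{-3/4}$. By (5), $F=F_v$ is smooth at scale $\rho=R^{-1/2}\log(n/K)$.

Now (7) gives $H(F(\xi))\ge(1-o(1))s\Lambda$, while
$$\Phi(sK\rho,T)=O(R^{-1/2}\log R)\,s\Lambda.$$
By Lemma 2, $F$ is spread. Lemma 3 with $b=R^{1/4}n/K$ gives the contradiction. ∎

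## VI. Proof of Theorem 3

The first lemma below bounds the share of a test's exposure that can come from small bursts. The second collects analytic facts. They are proved in Appendices D and E.

**Lemma 4.** Fix $\ell$. Let $\lambda(A)$ be the expected number of bursts meeting $A$, and let $z(A)$ be the expected number of those with size at most $\ell$. Uniformly over $|A|\le n/\sqrt K$,
$$z(A)\le(\Gamma_\ell+o(1))\lambda(A)+o(1).$$

**Lemma 5.** The function $\psi(\lambda,z)$ is increasing and concave in $z$. For $0<\Gamma\le1$, the map $\lambda\mapsto\psi(\lambda,\lambda\Gamma)$ is concave on $[0,1]$ and non-increasing on $[1,\infty)$. The right side of (2) satisfies (3).

### A. Converse

Take informative designs with $\limsup T/\Lambda\le\tau$. A test with more than $n/\sqrt K$ vertices is negative with probability at most $e^{-\sqrt K}$. Deleting all such tests keeps the design informative.

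Fix $\ell$, and let $\Pi'$ consist of the bursts larger than $\ell$. Since short cycles are rare, its expected size is $(1-P_\ell+o(1))K$. Given $\Pi'$, the outcome of test $t$ has conditional entropy exactly $\psi(\lambda_t,z(A_t))$, where $\lambda_t=\lambda(A_t)$. Hence
$$(P_\ell-o(1))\Lambda\le H(Y\mid\Pi')\le\sum_t\psi(\lambda_t,z(A_t))\le\sum_t\psi(\lambda_t,\lambda_t\Gamma_\ell)+o(\Lambda).$$
The last step uses Lemma 4 and continuity. Large values of $\lambda_t$ are harmless because $\psi(\lambda,z)\le h(e^{-\lambda})$ for $z\le\lambda$.

Let $\bar\lambda$ be the average of $\min(\lambda_t,1)$, which does not depend on $\ell$. By Lemma 5, the last sum is at most $T\psi(\bar\lambda,\bar\lambda\Gamma_\ell)$. Any subsequential limit $\lambda$ of $\bar\lambda$ therefore satisfies
$$\tau\,\psi(\lambda,\lambda\Gamma_\ell)\ge P_\ell\quad\text{for all }\ell.\tag{8}$$
This forces $\lambda>0$ and proves the lower bound in (2).

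### B. Testing Scheme

Suppose $\tau$ and $\lambda\in(0,1]$ satisfy (8). Let $R\to\infty$ so slowly that two properties hold.

- For all but $o(n)$ vertices $x$, the ball $\mathcal N_{2R}(x)$ induces a tree.
- Each connected set of at most $R$ vertices is within distance $2R$ of at most $\log n$ such sets.

Call a connected set $B$ *regular* if $|B|\le R$ and $\mathcal N_R(B)$ induces a tree. In that case $|\mathcal N_R(B)|=b(|B|)$, where
$$b(\ell)=\ell+\partial(\ell)\frac{(d-1)^R-1}{d-2}.$$
Two distinct regular sets *conflict* if their $R$-neighborhoods meet.

We use $T=\lceil\tau\Lambda\rceil$ independent tests. Each is a union of balls of radius $R$, with every vertex chosen as a center independently with probability $1-\exp(-\lambda/(K\,\mathbb Eb(L)))$.

Any burst $B$ hits a test with probability at most $|B|/K$. A regular set $B$ hits it with probability $1-e^{-z_B}$, where $z_B=\lambda b(|B|)/(K\,\mathbb Eb(L))$. Distinct, pairwise non-conflicting sets hit it independently.

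### C. Error Analysis

By Lemma 1, it suffices to show that $H(U\mid Y,\text{design})=o(\Lambda)$. We may reveal side information of entropy $o(\Lambda)$.

Color the regular sets independently and uniformly with $\lceil K\log^2n\rceil$ colors. A color is *used* if some regular burst has it. A regular set is *clean* if no set conflicting with it has a used color. A burst is *good* if it is regular and clean, and no other burst has its color.

On average $o(K)$ bursts are not regular. A regular burst fails to be good with probability at most
$$O(\log n)\cdot\big(RK/n+1/\log^2n\big)=o(1).$$
There are at most $n\log n$ regular sets, so by the Chernoff bound every color class has at most $n/K$ members w.h.p. Fix a coloring with this property for which on average $o(K)$ bursts are not good.

Reveal the bursts that are not good, and the colors and sizes of the good bursts $B_1,\dots,B_k$. By Lemma 1(a) and (1), this costs $o(\Lambda)$ bits. The candidates for $B_i$ are the clean sets of its color and size. There are at most $n/K$ of them. No two candidates conflict, even for different $i$, because all candidates are clean and have used colors.

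Let $Y^\circ$ be the set of tests hit by good bursts. By Cauchy–Schwarz, the other bursts have expected total size $o(K)$. So $\mathbb E|Y\triangle Y^\circ|=o(T)$, and we may reveal $Y^\circ$ as well.

For $S\subseteq[k]$, put $z_S=\sum_{i\in S}z_{B_i}$. We claim that w.h.p., for all $S$ simultaneously,
$$\tau\,\psi(z_{[k]},z_S)\ge|S|/K-o(1).\tag{9}$$
For each fixed $\ell$, w.h.p. there are $(\Pr(L=\ell)+o(1))K$ good bursts of size $\ell$, each with $Kz_B\to\lambda\partial(\ell)/\mathbb E\partial(L)$. Also $k/K\to1$ and $z_{[k]}\to\lambda$ in probability, since $z_B\le|B|/K$ controls the large sizes.

As $z_B$ increases with $|B|$, it follows that $z_S\ge\lambda\Gamma(|S|/k)-o(1)$. Here $\Gamma$ interpolates linearly through $(0,0)$ and the points $(P_\ell,\Gamma_\ell)$, with $\Gamma(1)=1$. The function $f\mapsto\tau\psi(\lambda,\lambda\Gamma(f))-f$ is nonnegative at these nodes by (8), and concave between them by Lemma 5. This proves (9).

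Condition on a realization of $\Pi$ satisfying (9), with $k\le2K$. Let $2^{-I_S}$ be the conditional probability of the observed $Y^\circ$, given which tests are hit by each $B_i$ with $i\notin S$. Then $I_S$ is a sum of $T$ independent nonnegative terms, each with mean $\psi(z_{[k]},z_S)$ and uniformly bounded second moment. Such a sum falls $\delta T$ below its mean with probability $e^{-\Omega(\delta^2T)}$. Since $T/K\to\infty$, a union bound shows that w.h.p.
$$I_S\ge|S|\log(n/K)-o(\Lambda)\quad\text{for all }S.$$

Now condition also on the tests hit by each $B_i$. A tuple of candidates that differs from the truth exactly on $S$ reproduces $Y^\circ$ with probability $2^{-I_S}$. The expected number of consistent tuples is thus at most
$$\sum_S(n/K)^{|S|}2^{-I_S}\le2^{o(\Lambda)}.$$
By Markov's inequality, the number of consistent tuples is $2^{o(\Lambda)}$ w.h.p. It is always at most $(n/K)^k$, and $\mathbb Ek^2=O(K^2)$, so its expected logarithm is $o(\Lambda)$. This bounds the remaining entropy of $U$. ∎

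## VII. Conclusion

On bounded-degree networks, non-adaptive tests capture the full value of every local burst law exactly when the network is Gray. On random regular networks they capture only a logarithmic factor for near-critical SIR epidemics.

Three questions are not settled here. Our exact-recovery guarantee is limited to $K=n^{o(1)}$. That guarantee and Theorem 3 rely on exhaustive decoding. Finally, the value of $\tau^*$ remains open on networks that are neither Gray nor lossless.

## References

[1] A. N. Ravi and I. Shomorony, "Fundamental limits of non-adaptive group testing with Markovian correlation," arXiv:2501.12588, 2025.

[2] M. Aldridge, O. Johnson, and J. Scarlett, "Group testing: An information theory perspective," *Found. Trends Commun. Inf. Theory*, 2019.

[3] J. Scarlett and V. Cevher, "Phase transitions in group testing," *SODA*, 2016.

[4] A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth, and P. Loick, "Optimal group testing," *COLT*, 2020.

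[5] P. Nikolopoulos, S. R. Srinivasavaradhan, T. Guo, C. Fragouli, and S. N. Diggavi, "Community-aware group testing," *IEEE Trans. Inf. Theory*, 2023.

[6] S. Ahn, W.-N. Chen, and A. Özgür, "Adaptive group testing on networks with community structure," *ISIT*, 2021.

[7] I. Lau, J. Scarlett, and Y. Sun, "Model-based and graph-based priors for group testing," *IEEE Trans. Signal Process.*, 2022.

[8] H. Nikpey, J. Kim, X. Chen, S. Sarkar, and S. Saeedi Bidokhti, "Group testing with correlation under edge-faulty graphs," arXiv:2202.02467, 2022.

[9] J. Li, L. Chai, and H. Zhang, "Graph-aware group testing with locally clustered infections," arXiv:2609.20418, 2026.

[10] H. Nikpey, S. Sarkar, and S. Saeedi Bidokhti, "Group testing with general correlation using hypergraphs," arXiv:2412.17751, 2024.

[11] C. J. Colbourn, "Group testing for consecutive positives," *Ann. Comb.*, 1999.

[12] W. Kautz and R. Singleton, "Nonrandom binary superimposed codes," *IEEE Trans. Inf. Theory*, 1964.

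[13] P. Indyk and R. Motwani, "Approximate nearest neighbors: Towards removing the curse of dimensionality," *STOC*, 1998.

[14] E. Kushilevitz, R. Ostrovsky, and Y. Rabani, "Efficient search for approximate nearest neighbor in high dimensional spaces," *SIAM J. Comput.*, 2000.

[15] A. Z. Broder, "On the resemblance and containment of documents," *Compression and Complexity of Sequences*, 1997.

[16] R. J. Lipton and R. E. Tarjan, "Applications of a planar separator theorem," *SIAM J. Comput.*, 1980.

[17] G. Arzhantseva, E. Guentner, and J. Špakula, "Coarse non-amenability and coarse embeddings," *Geom. Funct. Anal.*, 2012.

[18] S. Hoory, N. Linial, and A. Wigderson, "Expander graphs and their applications," *Bull. Amer. Math. Soc.*, 2006.

[19] B. Bollobás, "A probabilistic proof of an asymptotic formula for the number of labelled regular graphs," *European J. Combin.*, 1980.

[20] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, 1986.

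[21] M. Luczak and P. Winkler, "Building uniformly random subtrees," *Random Structures Algorithms*, vol. 24, pp. 420–443, 2004.

## Appendix A: Proof of Lemma 1

(a) Given its seed, a burst $B$ can be described in $O(|B|)$ bits by touring a spanning tree. So a sub-multiset of $\Pi$ with expected size at most $sK$ has entropy at most $\Phi(sK,n)+O(K)=s\Lambda+O(K)$. In particular, $H(U)\le\Lambda+O(K)$.

The seeds have entropy at least $nh(1-e^{-K/n})\ge\Lambda-O(K)$. Given $U$, their entropy is at most $\Phi(K,mK)=O(K)$. This gives the lower bound on $H(U)$.

(b) By (a), a design is informative exactly when $H(U\mid Y)=o(\Lambda)$.

Suppose $\tau$ is achievable. Replace $\hat U$ by $\emptyset$ whenever $|\hat U|>2\kappa$. Then $|\hat U\triangle U|/K$ is bounded in $L^2$ and still tends to zero in probability. Hence $\mathbb E|\hat U\triangle U|=o(K)$, and $H(U\mid Y)\le\Phi(o(K),n)=o(\Lambda)$.

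Conversely, suppose $H(U\mid Y)=o(\Lambda)$. Markov's inequality applied to $-\log\Pr(U\mid Y)$ shows that $Y$ determines a list of $n^{o(K)}$ sets that contains $U$ w.h.p. Fix $\eta>0$. Add $\lceil\eta\kappa\ln n\rceil$ tests, each containing each vertex independently with probability $1/(2\kappa)$. Output a smallest listed set consistent with the new tests.

Condition on $U$, assuming it is listed and $|U|\le\kappa$. Any competitor $U'\ne U$ has $|U'|\le|U|$, so $\ell:=|U\setminus U'|\ge\max(1,|U'\setminus U|)$.

Fix $\delta\in(0,1)$. If $\ell\ge\delta\kappa$, a new test misses $U'$ and hits $U$ with probability at least $\delta/8$. So $U'$ survives with probability at most $n^{-\eta\delta\kappa/8}$. A union bound over the list gives $|\hat U\triangle U|\le2\delta\kappa$ w.h.p. Let $\eta,\delta\to0$ slowly, and fix the new tests by averaging.

(c) Use the same scheme with $\delta=e^{-32/\eta}$. Each $x\in U$ is the only infected member of a binomial number of new tests, with mean at least $(\eta/4)\ln n$. Since $\kappa n^{-\eta/32}\to0$, the Chernoff bound shows that w.h.p. every $x\in U$ has at least $(\eta/8)\ln n$ such tests.

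Condition on which new tests contain each member of $U$. A competitor with $\ell<\delta\kappa$ survives only if $U'\setminus U$ hits at least $\ell(\eta/8)\ln n$ specified tests. This has probability at most $\delta^{\ell(\eta/8)\ln n}=n^{-4\ell}$. There are at most $(n+1)^{2\ell}$ competitors for each $\ell$, so w.h.p. none survives. Let $\eta\to0$ slowly. ∎

## Appendix B: Proof of Lemma 2

Since $F$ is not spread, there is $\varepsilon\in(0,1)$ such that, along a subsequence, some set $V'$ of $\lceil\varepsilon n\rceil$ vertices has $D(x)\ge(n/K)^\varepsilon$ throughout.

Sample $b=\lceil2n(K/n)^\varepsilon\ln n\rceil$ vertices uniformly. With positive probability, every $x\in V'$ has a sampled vertex $\pi(x)$ with $\sigma(x,\pi(x))\le\rho$. Fix such a sample, and set $\pi(x)=x$ outside $V'$.

Apply (1) separately to the points of $\xi$ inside and outside $V'$. Since $\log(1/s)=o(\log(n/K))$ uniformly,
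$$H(\pi(\xi))\le\Phi\Big(\frac{sK|V'|}n,b\Big)+\Phi\Big(\frac{sK|V\setminus V'|}n,n\Big)=\big(\varepsilon(1-\varepsilon)+1-\varepsilon+o(1)\big)s\Lambda.$$
Also $\mathbb E|F(\xi)\triangle F(\pi(\xi))|\le sK\rho$, so $H(F(\xi)\mid\pi(\xi))\le\Phi(sK\rho,T)$. The lemma follows with $c=\varepsilon^2/2$. ∎

## Appendix C: Proof of Lemma 3

*The labeling.* By smoothness, we can choose $q\to0$ with $q\rho\to\infty$ and $q\sum_{xy\in E}\sigma(x,y)=o(n)$. Draw $N$ independent subsets of the tests, each containing each test independently with probability $q$. Let the $i$th bit of $f(x)\in\{0,1\}^N$ be the parity of the intersection of $F(x)$ with the $i$th subset.

A given bit differs between $x$ and $y$ with probability $\frac12(1-(1-2q)^{\sigma(x,y)})$. This is at most $q\sigma(x,y)$, and it is $\frac12-o(1)$ when $\sigma(x,y)>\rho$. So on average at most $D(x)+n^{o(1)}$ vertices share the value $f(x)$.

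Let $X$ be a uniform vertex. For fixed $f$, the entropy $H(X\mid f(X))$ is the average logarithm of the number of vertices sharing the value $f(X)$. By spread and Jensen's inequality, its mean over $f$ is $o(N)$. We can therefore fix $f$ with
$$H(f(X))=N-o(N),\qquad\sum_{xy\in E}d_H(f(x),f(y))=o(nN).$$

Marton's inequality [20] implies that any distribution $P$ on $\{0,1\}^N$ can be coupled with the uniform one at expected Hamming distance at most $\sqrt{N(N-H(P))}$. So we can couple $X$ with a uniform string $Z$ such that $\mathbb E\,d_H(f(X),Z)=o(N)$.

The matrix $n\Pr(X=x,Z=z)$ has row sums $1$ and column sums $n/2^N\le1$. By Birkhoff's theorem it is a convex combination of injections. One of them, $\varphi$, has $\sum_xd_H(f(x),\varphi(x))=o(nN)$. The triangle inequality and the degree bound give $\gamma(G)\to0$.

*The partition.* Vertices with $|F(x)|\le\rho/2$ are pairwise within $\sigma$-distance $\rho$, so by spread there are $o(n)$ of them. Make them singletons.

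Order the tests uniformly at random, and classify each other vertex $x$ by the first element of $F(x)$. Each class has at most $b$ vertices. An edge $xy$ between such vertices is cut with probability $\sigma(x,y)/|F(x)\cup F(y)|\le2\sigma(x,y)/\rho$. By smoothness, $o(n)$ edges are cut on average. ∎

## Appendix D: Proof of Lemma 4

*The tree.* Orient the infinite $d$-regular tree so that each vertex has one parent and $d-1$ children. Every finite connected set then has a unique top vertex. Let $C_j$ count the connected $j$-sets with a given top. Let $c_j(A)$ count the connected $j$-sets that meet a finite set $A$. Then
$$\frac{c_j(A)}{C_j}=\sum_v\Pr(\text{a uniform connected $j$-set with top $v$ meets }A).$$
Luczak and Winkler [21] proved that the uniformly random subtrees of sizes $1,2,\dots$ containing the root of a $(d-1)$-ary tree can be coupled to form an increasing sequence. Hence $c_j(A)/C_j$ is non-decreasing in $j$.

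Let $t_j$ count the connected $j$-sets containing a fixed vertex $o$. Count the triples consisting of such a set, a vertex $v$ in it, and an edge leaving the set at $v$. There are $t_j\partial(j)$ of them. For each $v$, an automorphism exchanging $o$ and $v$ matches these with the triples whose edge leaves at $o$. Therefore $t_j\partial(j)=jdC_j$.

Put $\nu_j=jp^{j-1}(1-p)^{\partial(j)}$. Then $\Pr(L=j)=t_j\nu_j/j$, so $C_j\nu_j=\partial(j)\Pr(L=j)/d$. The monotonicity above now gives, for $R\ge\ell$,
$$\sum_{j\le\ell}c_j(A)\nu_j\le\frac{\Gamma_\ell}{\Gamma_R}\sum_{j\le R}c_j(A)\nu_j.\tag{10}$$

*The network.* Fix $R\ge\ell$ and $\eta>0$, and let $W=\mathcal N_R(A)$. Then $|W|=O(|A|)=o(n)$. Remove one vertex from each cycle of length at most $1/\eta$ in $G[W]$.

A remaining component $C$ that contains a cycle has more than $1/\eta$ vertices. By losslessness, it has at most $\eta|C|+1\le2\eta|C|$ edges outside a spanning tree. Remove an endpoint of each. Letting $\eta\to0$ slowly, we obtain a set $Z$ of at most $o(|A|)+n^{o(1)}$ vertices such that $G[W\setminus Z]$ is a forest.

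Put $A^\circ=A\setminus\mathcal N_R(Z)$. The set $\mathcal N_R(A^\circ)$ induces a forest, which embeds as an induced subgraph of the tree. Vertices within distance $R-1$ of $A^\circ$ keep all their $d$ neighbors. So the connected sets of size $j\le R$ meeting $A^\circ$ are the same in $G$ and in the tree. Each occurs as a burst $(K/n)\nu_j$ times on average. By (10),
$$z(A)\le\frac{\Gamma_\ell}{\Gamma_R}\lambda(A)+O\Big(\frac Kn|A\setminus A^\circ|\Big).$$
The last term is $o(\lambda(A))+o(1)$, because $\lambda(A)\ge K|A|/n$ and $K\le n^\theta$. Letting $R\to\infty$ finishes the proof. ∎

## Appendix E: Proof of Lemma 5

Write $\psi(\lambda,z)=e^{-\lambda}g(z)/\ln2$, where $g(z)=z-(e^z-1)\ln(1-e^{-z})$ and $g(0)=0$. Then
$$g'(z)=\sum_{j\ge1}\frac{e^{-(j-1)z}}j\ge1,\qquad g(z)=z+(1-e^{-z})g'(z).$$
So $g$ is increasing and concave, and $zg'(z)\le g(z)\le2zg'(z)$.

The first two derivatives of $\lambda\mapsto e^{-\lambda}g(\lambda\Gamma)$ are $e^{-\lambda}(\Gamma g'-g)$ and $e^{-\lambda}(\Gamma^2g''-2\Gamma g'+g)$. By the inequalities above, the first is nonpositive for $\lambda\ge1$ and the second is nonpositive for $\lambda\le1$.

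For (3), put $\zeta=d/\mathbb E\partial(L)$, so that $\zeta\sim d/((d-2)m)$. We have $\Gamma_\ell\ge\zeta P_\ell$, with equality at $\ell=1$. Concavity gives $g(\Gamma_\ell)\ge P_\ell\,g(\zeta)$, and $g(z)\sim z\ln(1/z)$ as $z\to0$. Taking $\lambda=1$ therefore bounds the right side of (2) above by $(1+o(1))\,e/(\zeta\log(1/\zeta))$.

For the lower bound, take $\ell=1$. The probability $P_1=(1-p)^d$ stays bounded away from zero. So, uniformly in $\lambda\in(0,1]$,
$$\frac{\psi(\lambda,\lambda\Gamma_1)}{P_1}=(1+o(1))\,\zeta\lambda e^{-\lambda}\log\frac1{\lambda\zeta P_1}\le(1+o(1))\frac{\zeta}{e}\log\frac1\zeta.$$
The two bounds match, which gives (3). ∎
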